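# Almost Linear Adaptive Probing for Exact Network Tomography under Independent Link Failures, Consistent Routing and Constant Path Availability

Claude

*Autonomous unpublished manuscript*

**Abstract**—When links fail, a preselected set of probing paths loses rank, and many link metrics can become unidentifiable. We ask how many probes are needed to lose nothing, compared with probing every candidate path, if the monitors may probe again while the failures last. We assume $m$ links that fail independently, consistent routing (such as unique shortest paths), and candidate paths whose availability is at least a fixed constant. There can be $\Theta(m^2)$ candidates and $\Theta(m)$ simultaneous failures. For known failure probabilities, we prove that the worst-case expected number of probes is $m^{1+\Theta(1/\log\log m)}$. The upper bound comes from a polynomial-time algorithm that uses $O(\log\log m)$ rounds and errs with probability at most $1/m$. The lower bound holds for any number of rounds and error probability $1/3$. A single round can require $\Omega(m^{3/2})$ probes, and inconsistent routing can require $\Omega(m^2)$. For unknown probabilities, $O(\log^2 m)$ training epochs of exhaustive probing restore the almost linear bound. With no statistics at all, a polynomial overhead is unavoidable.

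## I. INTRODUCTION

Network tomography infers link metrics, such as delays, from end-to-end measurements. In a reliable network it is cheap. The number of candidate paths can be quadratic in the number $m$ of links, but a basis of at most $m$ paths determines all measurements [2].

Tati, Silvestri, He and La Porta [1] showed that a basis can perform poorly when links fail. They proposed to select paths that maximize the *expected rank* of the survivors under a budget, and they treated both known and unknown failure distributions. Their guarantees are relative to the best fixed selection within the budget, so they do not say what robustness costs. Their experiments also show that a small loss of rank can cause a large loss of identifiable links.

We therefore ask for the cost of losing no rank at all. A premise of [1] suggests how to keep this cost low: failures typically last longer than a measurement window. The monitors can then look at the first results and probe again.

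It is not clear that a second look helps enough. A lost probe does not say which link failed. A region that appears dead may contain a single surviving path among quadratically many, and that path may be the only way to identify some link. We show that, under consistent routing, few paths can plausibly be such a survivor.

Our results assume independent link failures that persist through the rounds, and a constant lower bound on the availability of every candidate. All probe counts are expectations.

- Under consistent routing and known failure probabilities, $m^{1+O(1/\log\log m)}$ probes in $O(\log\log m)$ rounds recover, with high probability, everything that exhaustive probing reveals.
- This is optimal up to the constant in the $O(\cdot)$, however many rounds are allowed.
- The same upper bound holds for unknown probabilities after $O(\log^2 m)$ epochs of exhaustive probing. Without any statistics, the overhead is polynomial in the worst case.
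- Neither adaptivity nor consistency can be dropped.

Section II gives background and an example, and Section III states the problem. Sections IV and V treat known and unknown failure distributions. Section VI gives the lower bounds, Section VII discusses earlier work, and Section VIII concludes. Proofs are in the appendix.

## II. RE-PROBING AMIDST FAILURES

### A. Background

The network is an undirected graph with $m$ links. The monitors can probe a set $R_M$ of $N$ distinct simple paths, called *candidates*. The *row* of a path is its link incidence vector. For an additive metric, a measurement is the inner product of this row with the vector of link metrics.

A path is *up* if none of its links has failed, and *down* otherwise. A probe returns the state of the path and, if the path is up, its measurement. A link is *identifiable* from a set of up paths if its unit vector lies in the span of their rows.

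### B. Limits of a single round

Take a complete bipartite core with $h$ nodes on each side, and hang a chain of $h$ links from every core node. Each chain link is a candidate by itself. For each core link $ab$ and each $i\le h$, there is also a candidate $q_{a,b,i}$. It consists of $ab$, the first $i$ links of the chain at $a$, and the first $h+1-i$ links of the chain at $b$.

Let chain links fail with probability of order $1/h$. The link $ab$ is identifiable exactly when one of its $h$ paths is up. Depending on where the two chains break, any of these paths can be the only survivor. A fixed selection must therefore contain $\Omega(h^3)=\Omega(m^{3/2})$ paths to be likely to lose nothing (Theorem 11(c)).

Two rounds need only $m$ probes. The first tests the chains, and the second measures one surviving path through each core link that has one. In a general network, however, no link need be directly testable.

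## III. PROBLEM FORMULATION

### A. Failures

As in [1], link $l$ fails with probability $p_l$, independently across links and epochs. Its state is constant within an epoch. The *availability* of a path is $EA(q)=\prod_{l\in q}(1-p_l)$. We fix $\rho\in(0,1)$ and assume $EA(q)\ge\rho$ for every candidate. We place no bound on path lengths or on the number of failed links. Throughout, $m$ is sufficiently large and hidden constants may depend on $\rho$.

### B. Routing

**Definition 1 (Consistent routing).** *The candidates are consistent if, whenever two of them both contain links $l$ and $l'$, the subpath joining $l$ and $l'$ is the same in both.*

This assumption is standard in tomography [3], and unique shortest paths satisfy it. A candidate is then determined by its two end links, so $N\le m^2$. We call an instance *admissible* if it has consistent routing and satisfies the assumptions of Section III-A.

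### C. Problem statement

A strategy works in rounds within one epoch. In each round it probes a set of candidates, chosen using the earlier outcomes. Its cost is the total number of probes.

**Definition 2 (Recovery).** *A strategy achieves full recovery if it labels every candidate correctly as up or down, and the up paths that it probed span the rows of all up candidates. It achieves link recovery if every link identifiable from the up candidates is identifiable from the up paths that it probed.*

Full recovery determines the outcome of every possible probe, and it implies link recovery. Our upper bounds are for full recovery. Our main lower bound holds even for link recovery.

Some probability of error must be allowed. Join the centers of two stars by a link, let every link be unreliable, and take all leaf-to-leaf paths across the joining link. If that link fails, any unprobed path could still be the sole survivor. Certainty therefore costs $\Omega(m^2)$ probes.

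## IV. RECOVERY WITH STATISTICAL KNOWLEDGE OF FAILURES

A successful probe verifies all links of its path. Our algorithm examines the first unverified link of each new path. It skips the path if the failures already seen beyond that link would be too unlikely, were the path up.

### A. Scoring a path

Orient every candidate arbitrarily. An *arc* is a link with a direction, so there are $2m$ arcs. A candidate through an arc $x$ has a *prefix*, the links before $x$, and a *suffix*, the links after $x$.

**Lemma 3.** *Among consistent candidates through an arc $x$, no link lies in both a prefix and a suffix. Two suffixes that share a link coincide up to that link.*

The suffixes thus form a rooted tree. Let $q$ pass through $x$, and let $D$ be a set of other candidates through $x$. We say that $D$ *dominates* $q$ if the suffix of some $s\in D$ is an initial segment of the suffix of $q$. The segment may be empty or the whole suffix.

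If $D$ does not dominate $q$, every $s\in D$ has a first suffix link that is not on $q$. We call it the *exit* of $s$. The part of $s$ from its exit onward is its *tail*, and the tails with a common exit form a *branch*. By Lemma 3, branches share no link with each other or with $q$.

**Definition 4 (Score).** *Given weights $w(q,B)\ge0$, the score $u(q,D)$ is $0$ if $D$ dominates $q$. Otherwise*

$$u(q,D)=\prod_{\text{branches }B}w(q,B),$$

*where an empty product is $1$.*

Call a link *dark* if it lies on no up candidate. Two probabilities will serve as weights:

$$\varphi(B)=\mathbb P(\text{every tail in }B\text{ has a failed link}),$$

$$\delta(q,B)=\mathbb P(\text{every tail in }B\text{ has a dark link}\mid q\text{ is up}).$$

They satisfy

$$\varphi(B)\le\delta(q,B)\le1-\rho. \tag{1}$$

The first inequality holds because failed links are dark and $B$ is disjoint from $q$. For the second, take any $s$ with a tail in $B$. Given that $q$ is up, $s$ is up with probability at least $\rho$, and then its tail has no dark link.

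The value $\varphi(B)$ is computed from the leaves of the branch to its exit. A link $l$ gets the value $p_l$ if a tail ends with $l$. Otherwise it gets $p_l+(1-p_l)z$, where $z$ is the product of the values of its children.

### B. The algorithm

The algorithm, Sample–Infer–Probe (SIP), takes a number of rounds $t$ and uses the threshold $\eta=m^{-4}$.

**Algorithm 1: SIP**

1. Order the candidates uniformly at random. Set $n_0=0$ and $n_i=\min\{N,\lfloor m^{1+i/t}\rfloor\}$ for $1\le i\le t$.
2. For $i=1,\dots,t$, perform steps 3–5.
3. Let $S$ be the first $n_{i-1}$ candidates. Let $W$ be the set of links on the paths of $S$ that are labeled up.
4. For each $q$ in positions $n_{i-1}+1,\dots,n_i$:
   - If $q\subseteq W$, label $q$ up. Schedule it if its row is outside the span of the paths of $S$ labeled up.
   - Otherwise, let $x$ be the first arc of $q$ outside $W$. Let $D$ be the set of paths in $S$ whose first arc outside $W$ is also $x$. If $u(q,D)\ge\eta$, schedule $q$. If not, label it down.
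5. Probe the scheduled paths in parallel, and label them by their outcomes.

### C. Performance analysis

Set

$$k=\lceil\tfrac12\log_2\ln m\rceil,\qquad \varepsilon=\min\{2^{-k-1},\rho/2\},\qquad T=\lceil2^{k+1}\ln(k/\rho)\rceil .$$

We call the weights *valid* if $\varphi(B)\le w(q,B)\le\delta(q,B)+\varepsilon$ for all $q$ and $B$. The central fact is that few paths through an arc can each have a non-negligible score against all the others. The bound depends on neither the size nor the shape of the tree.

**Lemma 5.** *In an admissible instance with valid weights, every set $\mathcal A$ of candidates through a common arc satisfies*

$$\sum_{q\in\mathcal A}u(q,\mathcal A\setminus\{q\})^{1/k}\le\rho^{-T}.$$

To analyze SIP, consider a *reference run*, in which every round is given the true states of the paths in $S$. The real run and the reference run are identical unless the reference run assigns a wrong label.

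**Lemma 6.** *Consider an admissible instance and fixed weights $w\ge\varphi$. Suppose that every set $\mathcal A$ of candidates through a common arc contains at most $K$ paths with $u(q,\mathcal A\setminus\{q\})\ge\eta$. Then the reference run achieves full recovery with probability at least $1-1/m$. It makes at most $t(2K+1)m^{1+1/t}$ probes in expectation.*

Together, the lemmas give our main result.

**Theorem 7.** *On every admissible instance with known failure probabilities, SIP with $w=\varphi$ achieves full recovery in $t$ rounds with probability at least $1-1/m$. Each round takes polynomial time, and the expected number of probes is at most*

$$t\cdot m^{1+1/t+O(1/\log\log m)}.$$

*For $t=\lceil\ln\ln m\rceil$, this is $m^{1+O(1/\log\log m)}$.*

## V. RECOVERY WITHOUT STATISTICAL KNOWLEDGE OF FAILURES

### A. Learning the weights

Path observations do not in general reveal which links failed. For this reason, the learning algorithm of [1] optimizes a surrogate in which paths fail independently. We need no surrogate, because Lemma 5 allows weights based on dark links, and darkness is observable.

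Probe all candidates during $n=\lceil8\ln(3m^4)/(\rho\varepsilon^2)\rceil$ training epochs. Given $q$ and $B$, consider the training epochs in which $q$ was up. Let $w(q,B)$ be $\varepsilon/2$ plus the fraction of these epochs in which every tail of $B$ had a dark link. If $q$ was never up, set $w(q,B)=1$.

**Theorem 8.** *Consider an admissible instance in which $\rho$ is known but the failure probabilities are not. After $n=O(\log^2m)$ training epochs, SIP meets the probe bound of Theorem 7 in each later epoch. It achieves full recovery in that epoch with probability at least $1-2/m$. The probability and the expectation include the randomness of the training data.*

### B. Probing with no history

If only $\rho$ is known, (1) still permits the constant weight $1-\rho$. Write $L=\log_2\frac1{1-\rho}$.

**Theorem 9.** *On every admissible instance, SIP with $w=1-\rho$ and $t=\lceil\log_2m\rceil$ achieves full recovery with probability at least $1-1/m$. It makes $O(m^{1+4/L}\log m)$ probes in expectation.*

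This bound is subquadratic when $\rho>15/16$. Theorem 11(b) shows that the exponent of the overhead has the right order, $1/L$, as $\rho\to1$. Failure statistics are thus worth a polynomial factor, and $O(\log^2m)$ epochs suffice to gain it.

## VI. LOWER BOUNDS

We evaluate SIP against all possible strategies, and we report no simulations. In the constructions below, the link metrics are fixed, so measured values carry no information about failures. The main tool hides a few survivors among many regions that appear dead.

**Lemma 10.** *Suppose that a network contains $n$ gadgets with independent states, and that all candidates outside the gadgets are always up. The candidates of each gadget are partitioned into $M$ nonempty classes. Suppose that, in each gadget:*

- *with probability at least $\beta$, no candidate is up;*
- *for each class, with probability at least $\nu$, exactly the paths of that class are up.*

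*Assume $\beta nM\nu\ge40$. If a strategy, with probability at least $2/3$, probes an up path in every gadget that has one, then it makes at least $\beta nM/16$ probes in expectation.*

**Theorem 11.** *Fix $\rho\in(0,1)$. Each bound below holds on some network with at most $m$ links, independent failures and availabilities at least $\rho$. It applies to the expected number of probes of any randomized strategy that succeeds with probability at least $2/3$.*

*(a) With known probabilities and any number of rounds, link recovery needs $m^{1+\Omega(1/\log\log m)}$ probes. The candidates can be the unique shortest paths between all source–destination pairs.*

*(b) Suppose that the routing is consistent, and that the strategy knows only $\rho$ and must succeed for all admissible failure probabilities. Then, for some of these probabilities, link recovery needs $\Omega(m^{1+1/(2L+5)})$ probes.*

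*(c) With consistent routing, known probabilities and one round, link recovery needs $\Omega(m^{3/2})$ probes.*

*(d) Without consistency, full recovery needs $\Omega(m^2)$ probes, even with known probabilities and any number of rounds.*

Part (a) matches Theorem 7. In particular, no strategy has polylogarithmic overhead on all admissible instances.

## VII. RELATED WORK

The closest work is [1], from which we take the failure model and the two knowledge scenarios. It optimizes a fixed selection under a budget, whereas we determine the adaptive cost of losing nothing. We know of no earlier subquadratic bound for full recovery in this model.

Goemans and Vondrák [7] and Dughmi, Kalayci and Patel [9] construct small fixed sets that preserve optimal or nearly optimal solutions in a matroid whose elements fail independently. The former also treat spanning trees under vertex failures. Bentert et al. [10] study bases that tolerate a bounded number of element failures. In our setting the elements are paths of unbounded length, and one link failure removes many of them at once.

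Adaptive probing for fault diagnosis was studied by Rish et al. [11] and Arrigoni et al. [12]. Graph-constrained group testing [13], [14], [15] locates a bounded number of faults, using tests that the designer routes. We work with fixed routes, under which the failed links often cannot be located at all.

Our count of probes uses the sampling argument of Clarkson [4], in the form given by Gärtner and Welzl [5]. The same pattern of sampling and inference underlies the star number [16] and the inference dimension [6] in active learning. Those parameters concern certain inference, and the example in Section III-C shows that they can be quadratic here.

The proof of Lemma 5 combines the random-walk proof of Kraft's inequality with an amplified failure process. Amplifying failures to bound the number of useful elements is an idea of [7]. A related bound on a sum of fractional powers appears in decision list compression [17], where it grows exponentially with the width of the terms. Lemma 5 has no corresponding dependence on path length.

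## VIII. CONCLUSION

Under independent link failures, consistent routing and constant path availability, a few rounds of probing recover all surviving information at almost the cost of a reliable network. The worst-case overhead over $m$ probes is $m^{\Theta(1/\log\log m)}$, whether the failure probabilities are known or learned.

Our bounds are asymptotic, count every probe equally, and are stated in terms of the number of links rather than the rank. We have not shown that the number of rounds is optimal. Whether a constant number of rounds can achieve $m^{1+o(1)}$ probes remains open.

## APPENDIX

### Proof of Lemma 3

Let two candidates traverse $x$ in the same direction and share another link $l$. By consistency, the subpath joining $x$ and $l$ is the same in both. It meets $x$ at the same endpoint, so $l$ is in both prefixes or in both suffixes. In the second case, the suffixes coincide up to $l$. ∎

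### Proof of Lemma 5

We use Harris's inequality [8]: if $f_1,\dots,f_r$ are nonnegative, nondecreasing functions of finitely many independent Boolean variables, then $\mathbb E\prod_if_i\ge\prod_i\mathbb Ef_i$.

Draw $T$ independent failure scenarios. *Mark* every link that is dark in at least one of them. In the tree formed by the suffixes of $\mathcal A$, call a link $l$ *open* if some suffix through $l$ has no marked link from $l$ onward.

Start a walk at the root. If a suffix ends at the current node, stop. Otherwise, move along a uniformly random open child link, and abort if there is none.

Consider the paths $q$ that are not dominated by $\mathcal A\setminus\{q\}$, since all others have score zero. For such a path, no other suffix ends at or above the node where its suffix ends. Let $\pi(q)$ be the probability that the walk stops at that node. These nodes are distinct, so

$$\sum_q\pi(q)\le1. \tag{2}$$

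Fix such a path $q$. Let $H$ be the event that it is up in all $T$ scenarios, so $\mathbb P(H)\ge\rho^T$. On $H$, every link of its suffix is open.

For each branch $B$ of $\mathcal A\setminus\{q\}$ relative to $q$, let $X_B=1$ if some tail of $B$ has no marked link, and $X_B=0$ otherwise. Thus $X_B$ indicates whether the exit of $B$ is open. At a node with $c$ open exits, the walk follows $q$ with probability $1/(1+c)\ge2^{-c}$. Hence

$$\pi(q)\ge\rho^T\,\mathbb E\Big[\prod_B2^{-X_B}\,\Big|\,H\Big].$$

Conditioning on $H$ fixes the links of $q$ and leaves all other link states independent. Additional failures can only create more dark links, so each $2^{-X_B}$ is nondecreasing in the failures. Moreover, $X_B=1$ requires a tail without dark links in each of the $T$ scenarios. Therefore $\mathbb P(X_B=1\mid H)\le(1-\delta(q,B))^T$, and Harris's inequality gives

$$\pi(q)\ge\rho^T\prod_B\Big(1-\tfrac12\big(1-\delta(q,B)\big)^T\Big). \tag{3}$$

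We claim that, for $0\le\delta\le1-\rho$,

$$1-\tfrac12(1-\delta)^T\ge(\delta+\varepsilon)^{1/k}. \tag{4}$$

If $\delta\le2^{-k-1}$, the right side is at most $1/2$, and (4) holds. Otherwise $(1-\delta)^T\le\exp(-T2^{-k-1})\le\rho/k$. The left side is then at least

$$1-\frac{\rho}{2k}\ge(1-\rho/2)^{1/k}\ge(\delta+\varepsilon)^{1/k}.$$

By (1), (3), (4) and the validity of the weights, $\pi(q)\ge\rho^T\,u(q,\mathcal A\setminus\{q\})^{1/k}$. Summing over $q$ and using (2) proves the lemma. ∎

### Proof of Lemma 6

*Correctness.* Fix the order of the candidates, and let $u_\varphi$ be the score with weights $\varphi$. Since branches are disjoint from each other and from $q$,

$$u_\varphi(q,D)=\mathbb P(\text{every suffix in }D\text{ has a failed link}\mid\text{the suffix of }q\text{ has none}). \tag{5}$$

If $D$ dominates $q$, both sides are zero. By (5), enlarging $D$ cannot increase $u_\varphi(q,D)$.

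In the reference run, all links of $W$ work. The only possible error is therefore to label an up path $q$ as down without probing it. Suppose that this happens, with sample $S$, arc $x$ and set $D$.

The link of $x$ works but is not in $W$, so every path of $S$ through $x$ is down. Let $D^*$ be the set of paths of $S$ through $x$ whose prefixes have no failed link. Then $D\subseteq D^*$, and the following three statements hold:

1. The suffix of $q$ has no failed link.
2. Every suffix in $D^*$ has a failed link.
3. $u_\varphi(q,D^*)<\eta$, because $u_\varphi(q,D^*)\le u_\varphi(q,D)\le u(q,D)$.

We bound the probability of these statements for a fixed pair $(q,x)$. The set $S$ is determined by the order. Condition on the states of all links in prefixes of candidates through $x$. This determines $D^*$, and hence whether statement 3 holds. By Lemma 3, it does not affect the distribution of the suffix links. If statement 3 holds, then (5) shows that statements 1 and 2 hold together with probability less than $\eta$.

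There are at most $Nm\le m^3$ pairs $(q,x)$. So all labels are correct with probability at least $1-m^3\eta=1-1/m$. Every path labeled up is either probed or spanned by earlier up paths. By induction, correct labels imply full recovery.

*Number of probes.* Now fix the set of failed links. For a set $U$ of candidates, call $q\in U$ *critical* if step 4 schedules $q$ when $S=U\setminus\{q\}$ carries its true labels. We claim that $U$ has at most $(2K+1)m$ critical paths.

Consider a critical path that is up. Either it has a link on no other up path of $U$, or step 4 found its row to be outside their span. In both cases, its row is outside the span of the other up paths of $U$. These rows are linearly independent, so there are at most $m$ of them.

Next, let $W_U$ be the set of links on the up paths of $U$. Partition the down paths of $U$ into sets $\mathcal A_x$ according to their first arc $x$ outside $W_U$. Removing a down path does not change $W_U$. Hence $q\in\mathcal A_x$ is critical exactly when $u(q,\mathcal A_x\setminus\{q\})\ge\eta$. Each of the $2m$ arcs contributes at most $K$ such paths, which proves the claim.

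Fix a position handled in round $i\ge2$. Let $q$ be the path in that position, and let $U=S\cup\{q\}$. Given $U$, the path $q$ is uniform in $U$. It is therefore probed with probability at most $(2K+1)m/(n_{i-1}+1)$.

Since $n_i\le m^{1/t}(n_{i-1}+1)$, round $i$ makes at most $(2K+1)m^{1+1/t}$ probes in expectation. The first round makes at most $m^{1+1/t}$. Summing over the rounds completes the proof. ∎

### Proof of Theorem 7

The weights $\varphi$ are valid by (1). By Lemma 5, the hypothesis of Lemma 6 holds with

$$K=\rho^{-T}\eta^{-1/k}=\rho^{-T}m^{4/k}.$$

We have $k=\Theta(\log\log m)$ and $T=O(\sqrt{\log m}\,\log\log m)$, so $K=m^{O(1/\log\log m)}$.

The real run differs from the reference run with probability at most $1/m$, and it never makes more than $m^2$ probes. This adds at most $m$ to the expected cost. The scores are computed by the recursion in Section IV-A, and the span tests by Gaussian elimination. ∎

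### Proof of Theorem 8

Fix $q$ and $B$. By the Chernoff bound, $q$ is up in fewer than $\rho n/2$ training epochs with probability at most $e^{-\rho n/8}$. Otherwise, Hoeffding's inequality shows that the observed fraction differs from $\delta(q,B)$ by more than $\varepsilon/2$ with probability at most $2e^{-\rho n\varepsilon^2/4}$. Using (1), we obtain

$$\mathbb P\big(w(q,B)\notin[\varphi(B),\,\delta(q,B)+\varepsilon]\big)\le3e^{-\rho n\varepsilon^2/8}\le m^{-4}.$$

For the analysis only, let $\tilde w$ be $w$ clipped to this interval. Given the training data, $\tilde w$ is a fixed valid weight function. Lemmas 5 and 6 therefore apply to its reference run.

A reference run evaluates at most $m^3$ pairs $(q,B)$. These pairs depend only on the random order and the current failures, so they are independent of the training data. With probability at least $1-1/m$, the weights $w$ and $\tilde w$ agree on all of them.

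Hence, with probability at least $1-2/m$, the real run equals the reference run for $\tilde w$ and achieves full recovery. The remaining event adds at most $2m$ to the expected cost. Finally, $\varepsilon^{-2}=O(\log m)$ gives $n=O(\log^2m)$. ∎

### Proof of Theorem 9

A path with score at least $\eta$ is not dominated and has at most $b=4\log_2m/L$ branches. Run the walk from the proof of Lemma 5 with every link open. It stops at the end of each such path with probability at least $2^{-b}$.

Lemma 6 therefore applies with $K=2^b=m^{4/L}$, and $m^{1/t}\le2$. As before, passing to the real run adds at most $m$ expected probes. ∎

### Proof of Lemma 10

Condition on the random bits of the strategy. Call a gadget *neglected* if no probe in it succeeded and at most $M/2$ of its classes were probed.

A given transcript occurs exactly when the paths listed in it have the listed states. This event is an intersection of events concerning single gadgets, so the gadgets remain independent given the transcript.

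In a neglected gadget, consider for each unprobed class the event that exactly this class is up. These events are disjoint and agree with the transcript. The gadget thus has an up path with conditional probability at least $M\nu/2$. If at least $\beta n/4$ gadgets are neglected, the conditional probability of success is at most

$$(1-M\nu/2)^{\beta n/4}\le e^{-\beta nM\nu/8}\le e^{-5}.$$

Since $M\nu\le1$, we also have $\beta n\ge40$. By the Chernoff bound, at least $\beta n/2$ gadgets have no up path, except with probability $e^{-\beta n/8}\le e^{-5}$.

So with probability at least $2/3-2e^{-5}>1/2$, more than $\beta n/4$ gadgets have no up path and are not neglected. Each of these received more than $M/2$ probes. The expected number of probes is therefore at least $\beta nM/16$. ∎

### Proof of Theorem 11

*The network for (a) and (b).* A gadget consists of two complete binary trees of depth $j$, whose roots are joined by a *bridge*. The left leaves are sources. Each right leaf $b$ is a destination, and a reliable link $l_b$ joins it to a further destination $b'$. For every left leaf $a$ and right leaf $b$, the paths from $a$ to $b$ and to $b'$ form a class. Thus $M=4^j$.

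Take $n=\lfloor m/2^{j+3}\rfloor$ gadgets, with routing weight $1$ on their links. Join every source and destination to one relay node by a reliable link of weight $2j+2$. There are at most $m$ links in total. Every source–destination pair has a unique shortest path. It stays in the gadget if both ends belong to the same one, and otherwise it consists of two relay links.

If the class $(a,b)$ is up, then $l_b$ is identifiable. Only paths of that gadget contain $l_b$. Link recovery therefore requires probing an up path in every gadget that has one.

The path from $a$ to $b$ has $2j$ *sibling links*, namely the other child link at each internal tree node on it. If this path is up and all its sibling links fail, then exactly the class $(a,b)$ is up.

*(a)* Let $\beta=(1-\rho)/2$. The bridge fails with probability $\beta$, and each tree link with probability $\beta/(2j)$. All availabilities are at least $\rho$, and we may take $\nu=\rho\,(\beta/(2j))^{2j}$.

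Choose $j=\lfloor\ln m/(3\ln\ln m)\rfloor$. Then $\nu\ge m^{-2/3-o(1)}$ and $n=m^{1-o(1)}$, so Lemma 10 applies. It gives $\Omega(m2^j)=m^{1+\Omega(1/\log\log m)}$ probes.

*(b)* Let $\beta=(1-\rho)/3$. In each gadget, independently choose a uniform secret pair $(a,b)$. The bridge and the $2j$ sibling links of this pair fail with probability $\beta$, and all other links are reliable. A candidate contains at most three unreliable links, so every choice of secrets gives an admissible instance.

The strategy succeeds with probability at least $2/3$ on this mixture. Under the mixture the gadgets are independent, and we may take $\nu=(1-\beta)\beta^{2j}/M$.

Choose the largest $j$ for which $n(1-\beta)\beta^{2j+1}\ge40$. By maximality, $(2/\beta^2)^j=\Omega(m)$. Since $\log_2(2/\beta^2)<2L+5$, Lemma 10 gives $\Omega(m2^j)=\Omega(m^{1+1/(2L+5)})$ probes on average over the secrets. Some choice of secrets attains this bound.

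*(c)* Let $\beta=1-\rho$. Take $c=\lceil16/(\rho\beta^2)\rceil$ disjoint copies of the network in Section II-B, with $h=\lfloor\sqrt{m/(3c)}\rfloor$. Chain links fail with probability $\beta/(h+1)$, and core links are reliable. The candidates are unique shortest paths with availability at least $\rho$.

The path $q_{a,b,i}$ is the only survivor through $ab$ if it is up and the next link on each of its chains, where one exists, fails. This has probability at least $\nu=\rho\beta^2/(4h^2)$. If the path was not selected, link recovery then fails.

Suppose that a selection omits at least half of the $ch^3$ paths $q_{a,b,i}$. Each core decomposes into $h$ perfect matchings. We can therefore choose one matching per copy so that the chosen links together carry at least $ch^2/2$ omitted paths.

The sole-survivor events are disjoint for a single core link, and independent across the chosen core links. Hence the selection succeeds with probability at most $\exp(-ch^2\nu/2)\le e^{-2}<1/3$. To succeed with probability $2/3$, a randomized strategy must select at least half of these paths with probability at least $1/2$. Its expected cost is at least $ch^3/4=\Omega(m^{3/2})$.

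*(d)* Let $\beta=(1-\rho)/2$. A gadget is a chain of $h$ main links, a bridge, and $h$ more main links. Every main link has a reliable two-hop bypass. Attach $h$ sources to the left end and $h$ destinations to the right end by reliable links. The route from source $i$ to destination $i'$ bypasses only the $i$-th main link on the left and the $i'$-th main link on the right.

The bridge fails with probability $\beta$, and each main link with probability $\beta/(2h)$. All availabilities are at least $\rho$. A route is the only survivor if it is up and its two bypassed links fail. Taking each route as a class gives $M=h^2$ and $\nu=\rho\beta^2/(4h^2)$.

Lemma 10 applies to $n=\lceil160/(\rho\beta^3)\rceil$ disjoint gadgets, which is a constant number. We may therefore take $h=\Theta(m)$. Full recovery requires probing an up path in every gadget that has one, so it needs $\Omega(m^2)$ probes. ∎
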